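# SHARP CONVERGENCE THRESHOLD AND ALMOST SURE COMPLEXITY OF ASTRO-DF WITH DIAGONAL MODELS AND SIMPLE DECREASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive sampling trust-region method (ASTRO-DF) of Ha, Shashaani, and Tran-Dinh (2021) uses diagonal quadratic models, inflates its sample sizes by a factor $\lambda_k$, and has the option of accepting any estimated decrease. We show that under this option too much sampling is harmful. In dimension $d\ge2$, the method converges almost surely on every smooth objective that is bounded below if and only if $\sum_k\sqrt{(\log\lambda_k)/\lambda_k}=\infty$, and on some such objective its iteration complexity is not $\mathcal O(\epsilon^{-2})$. For both zero and positive acceptance thresholds, an integral test determines exactly which polynomially bounded iteration counts a fixed objective can force. We also obtain matching bounds on the number of oracle calls. We assume nondecreasing $\lambda_k$ with $\lambda_k/\log k\to\infty$, fresh independent replications, and sub-exponential errors of constant variance, with either bounded densities or a variance floor in the sampling rule. The lower bounds assume exact subproblem solutions.

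## 1 INTRODUCTION

We study the stochastic optimization problem

$$\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x):=\mathbb E[F(\boldsymbol x,\xi)],\tag{1}$$

where $f$ is smooth, $f^*:=\inf f>-\infty$, and a simulation returns only realizations of $F(\boldsymbol x,\xi)$. For iterates $\{\boldsymbol X_k\}$, let $T_\epsilon:=\min\{k:\|\nabla f(\boldsymbol X_k)\|\le\epsilon\}$, and let $W_\epsilon$ be the number of oracle calls in the iterations $k<T_\epsilon$.

ASTRO-DF (Shashaani, Hashemi, and Pasupathy 2018) solves (1) with interpolation models and adaptive sample sizes. Ha, Shashaani, and Tran-Dinh (2021) give it a diagonal model Hessian and allow the sample size factor $\lambda_k$ to grow as slowly as $(\log k)^{1+\epsilon_0}$. They also separate the acceptance threshold $\eta_1\ge0$ from the expansion threshold $\eta_2$, and expressly allow $\eta_1=0$, known as simple decrease. Their Theorem 9 states that $\mathbb E[T_\epsilon]=\mathcal O(\epsilon^{-2})$ and that $\epsilon^2T_\epsilon$ has a positive limit almost surely. They leave the oracle complexity open.

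Later analyses use a positive acceptance threshold. Ha and Shashaani (2023) obtain $T_\epsilon=\mathcal O(\epsilon^{-2})$ almost surely. Ha, Shashaani, and Pasupathy (2024) obtain $W_\epsilon=\tilde{\mathcal O}(\epsilon^{-6})$ with independent replications, in line with the bound of Jin, Scheinberg, and Xie (2023) for a related method. Dzahini, Shashaani, and Cartis (2026) and Shashaani, Cartis, and Dzahini (2026) treat common random numbers and random subspaces. All of these results are upper bounds.

We determine how far the guarantees for the 2021 algorithm can be improved. The answer is expressed through

$$\vartheta_k:=\sqrt{\frac{\log\lambda_k}{\lambda_k}},\qquad\theta_k:=\eta_1+\vartheta_k,\qquad\Theta(n):=\sum_{k<n}\theta_k,\qquad\Lambda(n):=\sum_{k<n}\lambda_k.$$

For the algorithm of Section 1.1, under the assumptions of Section 1.2 and for $d\ge2$, we prove the following.

1. **Consistency.** The gradients tend to zero almost surely for every $f$ if and only if $\sum_k\theta_k=\infty$. When the sum is finite and $d\ge3$, the algorithm can fail even on a strongly convex function with condition number at most 5 (Theorems 7 and 9).
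2. **Iteration complexity.** Let $\psi$ be nonincreasing with $\log\psi(\epsilon)=\mathcal O(\epsilon^{-1/2})$. Some fixed $f$ almost surely forces $T_\epsilon\ge\psi(\epsilon)$ for all small $\epsilon$ if and only if $\int_0^1\epsilon\,\Theta(\psi(\epsilon))\,d\epsilon<\infty$ (Theorem 10).
3. **Oracle complexity.** If $\sum_k\theta_k=\infty$, then $W_\epsilon=\mathcal O(\epsilon^{-4}\Lambda(T_\epsilon))$ almost surely. The objectives in item 2 force $W_\epsilon\ge c\,\epsilon^{-4}\Lambda(\psi(\epsilon))$.

These results correct Theorem 9 of the 2021 paper in two directions. If $\eta_1>0$, the limit of $\epsilon^2T_\epsilon$ is zero for every objective. If $\eta_1=0$, the $\mathcal O(\epsilon^{-2})$ bound fails for every admissible $\{\lambda_k\}$, both almost surely and in expectation. For example, with $\eta_1=0$ and $\lambda_k\sim k$, the sharp orders are $\epsilon^{-4}$ iterations and $\epsilon^{-12}$ oracle calls, up to logarithms.

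The intuition is that sampling error acts as a sufficient decrease condition. A diagonal model can overshoot to a point of almost the same objective value. If the true reduction is $t$ standard errors, noise rejects the step with probability about $e^{-t^2/2}$, and the radius shrinks. Relative to the squared radius, the expected progress is about $t\lambda_k^{-1/2}+e^{-t^2/2}$, whose minimum over $t\ge0$ has order $\vartheta_k$.

The idea that noise can drive a convergence proof goes back to the direct search method of Anderson and Ferris (2001). Yuan (1998) shows that deterministic trust-region methods with simple decrease can have nonstationary accumulation points. Gratton, Sim, and Toint (2024) sharpen $\mathcal O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for deterministic methods on a fixed objective, and give slow examples in the style of Cartis, Gould, and Toint (2010). Our case $\eta_1>0$ is a stochastic counterpart of their result, with an exact converse. Most of the work lies in the case $\eta_1=0$.

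### 1.1 ASTRO-DF Algorithm

At iteration $k$, to *estimate $f(\boldsymbol x)$ at radius $\delta$* means to compute the mean $\bar F(\boldsymbol x)$ of

$$N=\min\left\{n\ge\lambda_k:\ \frac{\max\{\sigma_0,\hat\sigma_n\}}{\sqrt n}\le\frac{\kappa\delta^2}{\sqrt{\lambda_k}}\right\}\tag{2}$$

new replications. Here $\hat\sigma_n^2$ is the unbiased sample variance of the first $n$ replications. The constant $\kappa>0$ equals $\kappa_{\rm ias}$ at design points and $\kappa_{\rm oas}$ at candidates.

The 2021 algorithm has $\sigma_0=0$. We also allow the floor $\sigma_0>0$ of Ha, Shashaani, and Pasupathy (2024). We place the condition $n\ge\lambda_k$ inside the minimum, as Ha and Shashaani (2023) do, so that two tied observations cannot stop the sampling.

**Algorithm 1.** Fix $\boldsymbol X_0$, $0<\Delta_0\le\Delta_{\max}$, $0\le\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $w\in(0,1)$, and $0<\beta<\mu$. For $k=0,1,\dots$:

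1. *Contraction loop.* In pass $j=1,2,\dots$, set $\delta_j=w^{j-1}\Delta_k$. Estimate $f$ at radius $\delta_j$ at the points $\boldsymbol X_k$ and $\boldsymbol X_k\pm\delta_j\boldsymbol e_i$, obtaining $\bar F^0$ and $\bar F_i^\pm$. Form the vector $\boldsymbol G^{(j)}$ and the diagonal matrix $\mathsf H^{(j)}$ with entries
$$\frac{\bar F_i^+-\bar F_i^-}{2\delta_j}\qquad\text{and}\qquad\frac{\bar F_i^++\bar F_i^--2\bar F^0}{\delta_j^2}.$$
Stop at the first $j=J$ with $\delta_J\le\mu\|\boldsymbol G^{(J)}\|$, and keep $\boldsymbol G,\mathsf H,\bar F^0$ from that pass. Set $\check\Delta_k=\min\{\Delta_k,\max\{\beta\|\boldsymbol G\|,\delta_J\}\}$.
2. *Subproblem.* Let $\boldsymbol S_k$ minimize $\boldsymbol G^\intercal\boldsymbol s+\frac12\boldsymbol s^\intercal\mathsf H\boldsymbol s$ over $\|\boldsymbol s\|\le\check\Delta_k$, with ties broken by a fixed measurable rule. Denote the minimum by $-R_k$.
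3. *Update.* Estimate $f(\boldsymbol X_k+\boldsymbol S_k)$ at radius $\check\Delta_k$, put $\hat R_k=\bar F^0-\bar F(\boldsymbol X_k+\boldsymbol S_k)$, and set
$$(\boldsymbol X_{k+1},\Delta_{k+1})=\begin{cases}(\boldsymbol X_k+\boldsymbol S_k,\ \min\{\gamma_2\check\Delta_k,\Delta_{\max}\})&\hat R_k\ge\eta_2R_k\ \text{(very successful)},\\(\boldsymbol X_k+\boldsymbol S_k,\ \check\Delta_k)&\eta_1R_k\le\hat R_k<\eta_2R_k\ \text{(successful)},\\(\boldsymbol X_k,\ \gamma_1\check\Delta_k)&\text{otherwise (unsuccessful)}.\end{cases}$$

If a loop never stops, we freeze the iterate and set $\check\Delta_k$ and all later radii to zero. We will see that, almost surely, this can happen only at a stationary point.

### 1.2 Notations and Definitions

Vectors are bold, and $\mathcal B(\boldsymbol x;r)$ is a closed Euclidean ball. The history before iteration $k$ is $\mathcal F_k$. The letters $c,C$ denote positive constants that may change from line to line but do not depend on $k$, $\epsilon$, or the sample path. We fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

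**Definition 1** (normalized errors). The normalized error of an estimate at radius $\delta$ is $(\bar F(\boldsymbol x)-f(\boldsymbol x))/\delta^2$. Let $Z_{k,j}$ be the largest absolute normalized error in pass $j$ of iteration $k$. For the analysis we generate all passes $j\ge1$, including those never executed. Let $Z_k^0$ and $Z_k^s$ be the normalized errors of the retained $\bar F^0$ and of the candidate, and put $Y_k:=\max\{Z_{k,1},|Z_k^s|\}$.

**Definition 2** (accurate iterations). Iteration $k$ is *$z$-accurate* if $|Z_k^s|\le z$ and $Z_{k,j}\le zj$ for all $j$.

The following assumptions are in force throughout.

**Assumption 1.** The function $f$ is bounded below, and $\nabla f$ is Lipschitz with constant $\kappa_{Lg}$.

**Assumption 2.** Given the past, a call at $\boldsymbol x$ returns $f(\boldsymbol x)+E$, where the law of $E$ depends only on $\boldsymbol x$, and does so measurably. It has mean zero and variance $\sigma^2>0$, and $\mathbb E[e^{tE}]\le e^{K^2t^2}$ for $|t|\le1/K$. If $\sigma_0=0$, these laws have uniformly bounded densities.

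**Assumption 3.** The sequence $\{\lambda_k\}$ is nondecreasing, $\lambda_0\ge3$, and $\lambda_k/\log k\to\infty$.

In the lower bounds, the parameters and error laws are arbitrary and fixed, and only $f$ is constructed. Standard normal errors are one admissible choice.

Taylor's theorem and the Cauchy reduction give

$$\|\boldsymbol G^{(j)}-\nabla f(\boldsymbol X_k)\|\le\sqrt d\,(\kappa_{Lg}/2+Z_{k,j})\delta_j,\qquad\|\mathsf H^{(j)}\|\le\kappa_{Lg}+4Z_{k,j},\tag{3}$$

$$\delta_J\le\check\Delta_k\le\mu\|\boldsymbol G\|,\qquad R_k\ge\tfrac12\|\boldsymbol G\|\min\{\|\boldsymbol G\|/\|\mathsf H\|,\check\Delta_k\}.\tag{4}$$

Our upper bounds use the subproblem only through (4), so a fixed fraction of the Cauchy reduction suffices for them.

We also use a scale invariance. For given normalized errors, and apart from the cap $\Delta_{\max}$, an iteration is unchanged when lengths are multiplied by $s$ and function values by $s^2$.

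## 2 EFFECTS OF THE DIAGONAL MODEL UNDER SIMPLE DECREASE

This section is deterministic: the normalized errors are treated as given numbers. Throughout it, $d\ge2$.

### 2.1 A Slowly Decaying Two-Cycle

Let $\boldsymbol v=(1,\dots,1)/\sqrt d$, and write $\boldsymbol x=u\boldsymbol v+\boldsymbol y$ with $\boldsymbol y\perp\boldsymbol v$. Fix

$$r>0,\qquad0<\zeta\le\frac r{10\sqrt d},\qquad0<\omega\le\frac{\zeta\sqrt{\eta_2}}8.\tag{5}$$

With $a=2r/(\mu\zeta)$ and $\alpha=(d-2)/(d-1)$, define

$$q(\boldsymbol x)=au^2+\tfrac12a\alpha\|\boldsymbol y\|^2,\qquad\mathcal P=\{\pm\zeta\boldsymbol v\}+\{\boldsymbol0,\pm r\boldsymbol e_1,\dots,\pm r\boldsymbol e_d\}.$$

Every diagonal entry of $\nabla^2q$ equals $a$, so minimizing the exact diagonal model sends $u$ to $-u$. We perturb $q$ at the outer design points to make this oscillation decay at a prescribed speed.

**Definition 3** (profiles). For a small constant $h_0>0$, a *profile* is a nondecreasing $C^\infty$ function $h$ that vanishes on $(-\infty,0]$, is constant on $[\omega/2,\infty)$, and satisfies $h',|h''|\le h_0$. With $u_*=r/\sqrt d+\zeta-3\omega$, put

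$$q_h(\boldsymbol x)=q(\boldsymbol x)-h(|u|-u_*),\qquad t_k=|\boldsymbol v^\intercal\boldsymbol X_k|+\Delta_k/\sqrt d-u_*.$$

A run *enters* at iteration $k_0$ if $\|\boldsymbol X_{k_0}-\zeta\boldsymbol v\|\le\omega$ and $|\Delta_{k_0}-r|\le\omega$. In that case $t_{k_0}\in[\omega,5\omega]$.

Iteration $k$ is *held* if it accepts its step, leaves the radius unchanged, samples only within $9\omega$ of $\mathcal P$, and has $|\boldsymbol v^\intercal\boldsymbol X_k|\ge\zeta/2$.

**Lemma 1.** Let $\eta_1=0$. There are $B,c_2>0$ such that the following holds for all sufficiently small $h_0\le1/(2c_2)$ and every profile $h$. Suppose a run on $q_h$ enters at $k_0$, and $Y_k\le h(t_k)/B$ for $k_0\le k\le k_1$. Then these iterations are held, and

$$t_{k+1}\ge t_k-c_2h(t_k)>0.\tag{6}$$

*Proof.* We maintain by induction that $\Delta_k=\Delta:=\Delta_{k_0}$, that $0<t_k\le t_{k_0}$, and that $\|\boldsymbol y\|+t_k\le6\omega$, where $\boldsymbol X_k=u\boldsymbol v+\boldsymbol y$. These conditions give $\zeta-4\omega\le|u|\le\zeta+\omega$. Hence $\boldsymbol X_k$ is within $8\omega$ of $\pm\zeta\boldsymbol v$, and the first-pass design points are within $9\omega$ of $\mathcal P$.

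Since $q_h$ is even, assume $u>0$. Write $\bar h=h(t_k)\le h_0\omega$, and take $B\ge1$. The constants in the $\mathcal O$ terms below do not depend on $h$ or $B$.

By (5), $q_h=q$ at $\boldsymbol X_k$ and at $\boldsymbol X_k-\Delta\boldsymbol e_i$, while $q_h=q-\bar h$ at $\boldsymbol X_k+\Delta\boldsymbol e_i$. Without errors, the first pass therefore gives

$$\boldsymbol G=\Big(2au-\frac{\sqrt d\,\bar h}{2\Delta}\Big)\boldsymbol v+a\alpha\boldsymbol y,\qquad\mathsf H=a'\mathsf I,\qquad a'=a-\frac{\bar h}{\Delta^2}.$$

The unconstrained minimizer of this model is the point with coordinates

$$u'=-u+\frac{\sqrt d\,\Delta-4u}{2\Delta^2a'}\,\bar h,\qquad\boldsymbol y'=\Big(1-\frac{a\alpha}{a'}\Big)\boldsymbol y.$$

For small $h_0$, the coefficient of $\bar h$ lies in a fixed interval $[2c_1,c_2/2]\subset(0,\infty)$, and $\|\boldsymbol y'\|\le\|\boldsymbol y\|$.

The errors change $\boldsymbol G$, $\mathsf H$, and the minimizer by $\mathcal O(Y_k)$. For small $h_0$ we have $\mu\|\boldsymbol G\|\ge2r-\mathcal O(\bar h)>\Delta$, so $J=1$ and $\check\Delta_k=\Delta$. The minimizer is at distance at most $3\zeta+\mathcal O(\bar h)<\Delta$ from $\boldsymbol X_k$, so it is the candidate. For large $B$, the candidate satisfies

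$$c_1\bar h\le u-|u'|\le c_2\bar h,\qquad\|\boldsymbol y'\|\le\|\boldsymbol y\|+\mathcal O(Y_k)\le\|\boldsymbol y\|+c_1\bar h.$$

Since $c_2\bar h\le c_2h_0t_k\le t_k/2$, accepting it with the same radius preserves the induction hypotheses and gives (6).

Finally, $q_h=q$ at the candidate, so

$$a\zeta c_1\bar h-\mathcal O(Y_k)\le\hat R_k\le18a\omega^2+\mathcal O(\bar h),\qquad R_k\ge a\zeta^2/2-\mathcal O(\bar h).$$

By (5), $36\omega^2<\eta_2\zeta^2$. Thus $0\le\hat R_k<\eta_2R_k$ for large $B$ and small $h_0$, so the step is accepted and the radius is kept. ∎

The lemma applies equally to any function that equals $q_h$ plus a constant within $9\omega$ of $\mathcal P$.

**Lemma 2.** Let $\eta_1=0$.

(i) There is $c_3>0$ such that, for every sufficiently small $z>0$, some profile holds an entering run for $\lfloor c_3/z\rfloor$ iterations, provided $Y_k\le z$ in each of them.

(ii) Let $\{z_k\}$ be positive, nonincreasing, and summable. There are a profile and $z_*>0$ such that a run entering at any $k_0$ is held forever, provided $Y_k\le\min\{z_k,z_*\}$ for all $k\ge k_0$.

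*Proof.* (i) Take $h(t)=Bz\,\chi(2t/\omega)$. By (6), $t_k\ge\omega/2$, and hence $h(t_k)=Bz$, as long as $k-k_0\le\omega/(2c_2Bz)$.

(ii) For $s\ge1$, let $M_s=\#\{k\ge0:Bz_k>2^{-s}\}$. Then $\sum_s2^{-s}M_s\le2B\sum_kz_k<\infty$. Define

$$l_s=c_22^{1-s}M_{s+1}+s^{-2},\qquad b_s=\sum_{i\ge s}l_i,\qquad h(t)=\sum_{s\ge s_0}2^{-s}\chi\Big(\frac{t-b_{s+1}}{l_s}\Big).$$

The $p$th derivative of the $s$th term is $\mathcal O(2^{-s}s^{2p})$. Hence $h$ is $C^\infty$, and it is a profile when $s_0$ is large. Also $h(b_s)=2^{1-s}$ for $s\ge s_0$. Put $z_*=2^{-s_0}/B$.

We verify the hypothesis of Lemma 1 by induction on $k$. If $t_k\ge b_{s_0+1}$, then $h(t_k)\ge Bz_*$. Otherwise $b_{s+1}\le t_k<b_s$ for some $s>s_0$.

The map $t\mapsto t-c_2h(t)$ is increasing, and $t_{k_0}\ge b_{s-1}$. By (6), $t_k$ is therefore at least the $(k-k_0)$th iterate of this map started at $b_{s-1}$. This gives

$$b_s>t_k\ge b_{s-1}-(k-k_0)c_22^{2-s}.$$

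Since $b_{s-1}-b_s\ge c_22^{2-s}M_s$, we get $k>M_s$. Hence $Bz_k\le2^{-s}=h(b_{s+1})\le h(t_k)$. ∎

### 2.2 Embedding the Cycle in a Linear Function

Put $r_-=w\mu/2$ and $r_+=2\gamma_2\mu$. Fix a unit vector $\boldsymbol n=(n_1,n_2,0,\dots,0)$ with $0<n_2/n_1<r_-/r_+$, and let $\ell(\boldsymbol x)=-\boldsymbol n^\intercal\boldsymbol x$. On $\ell$, the algorithm moves almost in a straight line.

**Lemma 3.** For all $\bar C,\iota>0$ there is $z>0$ such that every $z$-accurate iteration on $\ell$ with $\Delta_k\le\bar C$ is very successful and satisfies

$$\min\{\Delta_k,r_-\}\le\delta_J\le\check\Delta_k\le2\mu,\qquad\|\boldsymbol S_k-\check\Delta_k\boldsymbol n\|\le\iota\check\Delta_k.$$

*Proof.* Let $z\to0$. By (3), $\boldsymbol G^{(j)}=-\boldsymbol n+o(1)$ uniformly in $j$. The loop thus stops at the latest when $\delta_j\le\mu/2$. With (4), this gives the bounds on the radii. It also bounds $J$, so $\mathsf H=o(1)$.

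On the trust region, the model differs from $\ell(\boldsymbol s)$ by $o(1)\check\Delta_k$. Hence $\boldsymbol S_k=\check\Delta_k(\boldsymbol n+o(1))$, and both $R_k$ and $\hat R_k$ equal $(1+o(1))\check\Delta_k$. ∎

Consider a run that approaches the origin along $\boldsymbol n$ with radii in $[r_-,r_+]$. Its earlier samples lie near the closed set

$$\mathcal K=\{-s\boldsymbol n+t\boldsymbol e_i:\ s\ge r_-,\ |t|\in\{0\}\cup[r_-,r_+],\ 1\le i\le d\}.$$

The next lemma inserts the cycle without changing these samples and without creating a stationary point. We call the resulting functions *traps*.

**Lemma 4.** There are $\zeta>0$, a finite set $\mathcal R\subset[r_-,r_+]$, and tolerances $\omega_r$, with each $(r,\zeta,\omega_r)$ satisfying (5), such that the intervals $[r-\omega_r,r+\omega_r]$, $r\in\mathcal R$, cover $[r_-,r_+]$. There are also constants $0<c_4\le1/2$, $C_4\ge1$, and $D_0\ge r_++3\zeta$ with the following property. For small $h_0$, every $r\in\mathcal R$, and every profile $h$, some $C^\infty$ function $\varphi_{r,h}$ satisfies:

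(a) $\varphi_{r,h}=\ell$ outside $\mathcal B(\boldsymbol0;D_0)$, and also within distance $\zeta$ of $\zeta\boldsymbol v+\mathcal K$;

(b) $\varphi_{r,h}-q_h$ is a single constant within $9\omega_r$ of $\mathcal P$, and $\varphi_{r,h}\le\ell$ on $\mathcal B(\zeta\boldsymbol v;\omega_r)$;

(c) $c_4\le\|\nabla\varphi_{r,h}\|\le C_4$ and $\|\nabla^2\varphi_{r,h}\|\le C_4$ everywhere.

*Proof.* The compact set $\{t'\boldsymbol e_j:|t'|\in\{0\}\cup[r_-,r_+],\ 1\le j\le d\}$ is disjoint from $\mathcal K$. Indeed, $s\boldsymbol n=t\boldsymbol e_i-t'\boldsymbol e_j$ would force $\{i,j\}=\{1,2\}$ and $tt'\ne0$, and hence $n_2/n_1\ge r_-/r_+$. Choose $\zeta\le r_-/(10\sqrt d)$ smaller than a quarter of the distance between the two sets.

Let $\mathcal U$ be the open set of points at distance more than $\zeta$ from $\zeta\boldsymbol v+\mathcal K$. It contains $\mathcal P$ for every $r\in[r_-,r_+]$. It is connected, since it is closed under adding positive multiples of $\boldsymbol n$ and contains a half-space $\{\boldsymbol n^\intercal\boldsymbol x>C\}$. Its complement lies in a cylinder with axis $\boldsymbol n$, so $\mathcal U$ meets every level set of $\ell$ in infinitely many points.

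Fix $r$, and subtract a constant from $q$ to obtain $\tilde q$ with $\tilde q\le\ell$ on $\mathcal B(\zeta\boldsymbol v;\zeta)$. Each $\boldsymbol p\in\mathcal P$ has $u\ne0$, so $\nabla\tilde q(\boldsymbol p)\ne\boldsymbol0$. Completing $\tilde q$ to local coordinates by $d-1$ affine functions gives an orientation-preserving local diffeomorphism $\Psi_{\boldsymbol p}$ with $\ell\circ\Psi_{\boldsymbol p}=\tilde q$ near $\boldsymbol p$. We may choose the images $\Psi_{\boldsymbol p}(\boldsymbol p)$ to be distinct points of $\mathcal U\setminus\mathcal P$.

There is a diffeomorphism $\Psi$ of $\mathbb R^d$ that agrees with $\Psi_{\boldsymbol p}$ near each $\boldsymbol p$ and is the identity outside a compact subset of $\mathcal U$. This is a standard extension argument (cf. Palais 1960), which we recall.

- Removing finitely many points leaves $\mathcal U$ connected. Flows of vector fields compactly supported in $\mathcal U$ can therefore move the points to their images one at a time, fixing the others.
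- It remains to realize an orientation-preserving germ $g$ that fixes a point, say $\boldsymbol0$. Join $g$ to its linear part through $g(t\boldsymbol x)/t$, and then to the identity through matrices of positive determinant. Cut off the generating vector field outside a small ball. The field vanishes at $\boldsymbol0$, so its flow realizes $g$ near $\boldsymbol0$.

The function $\ell\circ\Psi$ has no stationary point, equals $\ell$ outside a compact subset of $\mathcal U$, and equals $\tilde q$ near $\mathcal P$. Choose $\omega_r$ satisfying (5) so that the closed $10\omega_r$-neighborhood of $\mathcal P$ lies in $\mathcal U$ and $\ell\circ\Psi=\tilde q$ on it. Let $\chi_r$ be a smooth nonnegative cutoff supported there and equal to 1 within $9\omega_r$ of $\mathcal P$. Put

$$\varphi_{r,h}(\boldsymbol x)=\ell(\Psi(\boldsymbol x))-\chi_r(\boldsymbol x)\,h(|u|-u_*).$$

Finitely many of the intervals $(r-\omega_r,r+\omega_r)$ cover $[r_-,r_+]$. Their centers form $\mathcal R$. Properties (a) and (b) hold by construction for large $D_0$. Property (c) holds for small $h_0$, because $\mathcal R$ is finite and the perturbation is $\mathcal O(h_0)$ in $C^2$. ∎

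From now on, $h_0$, $c_3$, and $z_*$ are chosen to work for all $r\in\mathcal R$.

## 3 ALMOST SURE CONSISTENCY AND COMPLEXITY ANALYSIS

### 3.1 Estimation Error

We need both upper and lower bounds on the tail of the estimation error. The upper bound uses Ville's inequality, as in Dzahini, Shashaani, and Cartis (2026). The lower bound is a quantitative form of the argument of Anscombe (1952).

**Lemma 5.** Let $Z$ be the normalized error of an estimate at radius $\delta\le\Delta_{\max}$, made with $\lambda_k=\lambda$. The following hold uniformly in the point and in $\delta$.

(i) $\Pr\{|Z|>z\}\le Ce^{-c\lambda z^2}$ for $0<z\le1$, and $\Pr\{|Z|>z\}\le C(2z)^{-c\lambda}$ for $z\ge1$.

(ii) There is $c_0>0$ such that $\Pr\{Z>c_0\sqrt{(\log\lambda)/\lambda}\}\ge\lambda^{-1/5}$ for large $\lambda$.

(iii) $\Pr\{N<c\lambda\delta^{-4}\}\le Ce^{-c\lambda}$ and $\Pr\{N>C\lambda\delta^{-4}\}\le C\delta^4/\lambda$.

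*Proof.* Let $E_1,E_2,\dots$ be the errors and $\Sigma_n$ their partial sums. We first show that, for some $s_1>0$ and all $\tau\in(0,1]$,

$$\Pr\Big\{\inf_{n\ge\lambda}\max\{\sigma_0,\hat\sigma_n\}<s_1\tau\Big\}\le4(\tau/2)^{\lfloor\lambda/2\rfloor}.\tag{7}$$

If $\sigma_0>0$, take $s_1=\sigma_0$. Otherwise let $m=\lfloor n/2\rfloor$. The event $\hat\sigma_n\le s$ implies $\sum_{i\le m}(E_{2i}-E_{2i-1})^2\le4ms^2$. By Markov's inequality and the density bound, its probability is at most

$$\Big(e\,\mathbb E\big[e^{-(E_2-E_1)^2/(4s^2)}\big]\Big)^m\le(Cs)^m.$$

Taking $s_1=1/(2C)$ and summing over $n$ gives (7).

Outside the event in (7), $N\ge n_0:=s_1^2\tau^2\lambda/(\kappa^2\delta^4)$. Ville's inequality for the supermartingales $\exp(\pm t\Sigma_n-nK^2t^2)$, with $t=\min\{x/(2K^2),1/K\}$, gives

$$\Pr\{|\Sigma_n|>nx\text{ for some }n\ge n_0\}\le2e^{-cn_0\min\{x^2,x\}}.$$

For $x=z\delta^2$, this is at most $2e^{-c\tau^2\lambda\min\{z^2,z\}}$. The choice $\tau=\min\{1,z^{-1/4}\}$ proves (i), and $\tau=1$ proves the first part of (iii).

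For the second part, take $n=\lceil C\lambda\delta^{-4}\rceil$ with $C$ large. Then $N>n$ requires $\hat\sigma_n^2>2\sigma^2$. Since $\operatorname{Var}(\hat\sigma_n^2)\le C/n$, Chebyshev's inequality gives the claim.

For (ii), put $n_*=\lambda\max\{1,\max\{\sigma_0,\sigma\}^2/(\kappa^2\delta^4)\}$, so that $\lambda\le n_*\le C\lambda\delta^{-4}$. Let

$$n_-=\lfloor(1-\lambda^{-1/4})n_*\rfloor,\qquad n_+=\lceil(1+\lambda^{-1/4})n_*\rceil,\qquad t=\tfrac12\sqrt{\log\lambda}.$$

We combine three estimates.

- The sample variances form a reverse martingale. By Doob's inequality, $\sup_{n\ge\lambda}|\hat\sigma_n^2-\sigma^2|\le\sigma^2\lambda^{-1/4}$ except with probability $C\lambda^{-1/2}$. In that case $n_-\le N\le n_+$.
- By Kolmogorov's inequality, $\max_{n_-\le n\le n_+}|\Sigma_n-\Sigma_{n_-}|\le\sigma\sqrt{n_-}$ except with probability $C\lambda^{-1/4}$.
- By the Berry–Esseen theorem, $\Sigma_{n_-}>(t+1)\sigma\sqrt{n_-}$ with probability at least $\lambda^{-1/8-o(1)}-C\lambda^{-1/2}$.

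For large $\lambda$, all three events occur with probability at least $\lambda^{-1/5}$. Then $\Sigma_N/N>t\sigma\sqrt{n_-}/n_+\ge ct\delta^2/\sqrt\lambda$. ∎

By (i) and (3), $\boldsymbol G^{(j)}\to\nabla f(\boldsymbol X_k)$ in probability as $j\to\infty$. The loop therefore stops almost surely at any nonstationary point. Summing (i) over the passes shows that, for fixed $z>0$ and large $k$,

$$\Pr\{\text{iteration }k\text{ is not }z\text{-accurate}\mid\mathcal F_k\}\le C_ze^{-c_z\lambda_k}.\tag{8}$$

By Assumption 3, this decays faster than any power of $k$. Part (i) also gives a constant $A$, independent of $f$, such that

$$\Pr\{Y_k>A\vartheta_k\mid\mathcal F_k\}\le C\lambda_k^{-4}.\tag{9}$$

### 3.2 Consistency and Upper Bounds

We use the potential function of Chen, Menickelly, and Scheinberg (2018) and Blanchet et al. (2019). The new point is its drift when $\eta_1=0$.

**Lemma 6.** Let $p_k=\Pr\{\text{iteration }k\text{ is very successful}\mid\mathcal F_k\}$. There is $\nu>0$ such that $\Phi_k=f(\boldsymbol X_k)-f^*+\nu\Delta_k^2$ satisfies, for all $k$ beyond a deterministic index,

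$$\mathbb E[\Phi_k-\Phi_{k+1}\mid\mathcal F_k]\ge c(\theta_k+p_k)\Delta_k^2.$$

*Proof.* Assume $\Delta_k>0$, and let $\mathcal A=\{Z_{k,j}\le j\text{ for all }j\}$. Say that the radius *collapses* if $\check\Delta_k\le\Delta_k/(2\gamma_2)$. In that case $\Delta_{k+1}\le\Delta_k/2$. A loop that never stops counts as a collapse with $Z_k^0=Z_k^s=0$.

Suppose that $\mathcal A$ holds and there is no collapse. If $J\ge2$, the failed test in pass $J-1$ and (3) give $\|\nabla f(\boldsymbol X_k)\|\le CJ\delta_{J-1}$. Hence $\check\Delta_k\le\mu\|\boldsymbol G\|\le CJw^J\Delta_k$, which bounds $J$ by a constant. By (3) and (4), $R_k\ge c_R\Delta_k^2$ for a constant $c_R>0$.

Set $\nu=\eta_2c_R/\gamma_2^2$ and $\nu'=\nu\min\{3/4,1-\gamma_1^2\}$. Define the observed progress

$$V=\frac{\hat R_k}{\Delta_k^2}\,\mathbb I\{\text{step accepted}\}+\nu\Big(1-\frac{\Delta_{k+1}^2}{\Delta_k^2}\Big).$$

Always $V\ge-\nu\gamma_2^2$. On $\mathcal A$, we have $V\ge\nu'$ if the radius collapses or if the iteration is unsuccessful or very successful. In the remaining case, $V\ge\hat R_k/\Delta_k^2\ge\eta_1c_R$. In particular $V\ge0$ on $\mathcal A$, and

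$$\mathbb E[V\,\mathbb I_{\mathcal A}\mid\mathcal F_k]\ge\nu'\big(p_k-\Pr\{\mathcal A^c\mid\mathcal F_k\}\big).\tag{10}$$

We claim that also

$$\mathbb E[V\,\mathbb I_{\mathcal A}\mid\mathcal F_k]\ge c\,\theta_k.\tag{11}$$

This follows at once from (8) if $\eta_1>0$. Let $\eta_1=0$. Condition on $\mathcal F_k$ and on all passes, and suppose that $\mathcal A$ holds without a collapse. Then $\hat R_k=(y-Z_k^s)\check\Delta_k^2$, where $y$ is already determined. There are two cases.

- If $y\le c_0\vartheta_k$, Lemma 5(ii) shows that the step is rejected with probability at least $\lambda_k^{-1/5}\ge\vartheta_k$. Then $V\ge\nu'$.
- If $y>c_0\vartheta_k$, Lemma 5(i) shows that $Z_k^s\le c_0\vartheta_k/2$ with probability at least $1/2$. Then $V\ge\min\{\nu',c_0\vartheta_k/(8\gamma_2^2)\}$.

Together with (8), this proves (11).

Finally, $(\Phi_k-\Phi_{k+1})/\Delta_k^2\ge V-|Z_k^0|-|Z_k^s|$. The index $J$ depends only on the estimates away from the center, so Lemma 5 applies to $Z_k^0$ conditionally on $J$. Integrating the tails gives $\mathbb E[|Z_k^0|+|Z_k^s|\mid\mathcal F_k]\le C\lambda_k^{-1/2}=o(\vartheta_k)$. By (8), the contribution of $\mathcal A^c$ is also $o(\vartheta_k)$. Averaging (10) and (11) completes the proof. ∎

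**Theorem 7.** Let Assumptions 1–3 hold and $\sum_k\theta_k=\infty$. Then, almost surely:

(i) $\|\nabla f(\boldsymbol X_k)\|\to0$ and $\sum_k\theta_k\|\nabla f(\boldsymbol X_k)\|^2<\infty$;

(ii) $\int_0^1\epsilon\,\Theta(T_\epsilon)\,d\epsilon<\infty$, and $\epsilon^2\Theta(T_\epsilon)\to0$ as $\epsilon\to0$;

(iii) $W_\epsilon\le C\epsilon^{-4}\Lambda(T_\epsilon)$ for all sufficiently small $\epsilon$.

*Proof.* Each $\Phi_k$ is nonnegative, and it is integrable because steps are bounded. By Lemma 6, almost surely $\sum_k\theta_k\Delta_k^2<\infty$, and $\Delta_k^2$ is summable over the very successful iterations. Only those iterations increase the radius, so $\Delta_k^2$ converges. The limit is zero because $\sum_k\theta_k=\infty$.

A frozen run satisfies all the claims, so assume $\Delta_k>0$ for all $k$. Write $g_k=\|\nabla f(\boldsymbol X_k)\|$. By (3) and (4), a sufficiently large constant $C_0$ has two properties.

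- A pass with $g_k\ge C_0\delta_j$ and $Z_{k,j}\le1$ satisfies the stopping test.
- If $g_k\ge C_0\Delta_k$ and $Y_k\le1$, the iteration is very successful. Indeed, $R_k\ge\frac12(C_0-C)\Delta_k^2$ and $|\hat R_k-R_k|\le C\Delta_k^2$, with $C$ independent of $C_0$.

When $g_k>0$, let $j_k$ be the first $j$ with $g_k\ge C_0\delta_j$. This index is $\mathcal F_k$-measurable. Lemma 5(i) and the Borel–Cantelli lemma give $Z_{k,j_k}\le1$ and $Y_k\le1$ for all large $k$. Hence, for large $k$,

$$\check\Delta_k\ge\delta_J\ge\min\{\Delta_k,\ wg_k/C_0\}.\tag{12}$$

Also $g_{k+1}\le g_k+\kappa_{Lg}\check\Delta_k$, and the cap $\Delta_{\max}$ is eventually inactive. Therefore

$$\frac{g_{k+1}}{\Delta_{k+1}}\le\begin{cases}(g_k/\Delta_k+\kappa_{Lg})/\gamma_2&\text{if }g_k\ge C_0\Delta_k,\\(C_0/w+\kappa_{Lg})/\gamma_1&\text{otherwise}.\end{cases}$$

It follows that $g_k\le C\Delta_k$ for large $k$, which proves (i).

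Part (ii) follows from

$$\int_0^\infty2\epsilon\,\Theta(T_\epsilon)\,d\epsilon=\sum_k\theta_k\min_{i\le k}g_i^2\qquad\text{and}\qquad\epsilon^2\Theta(T_\epsilon)\le\int_0^\epsilon2s\,\Theta(T_s)\,ds.$$

For (iii), consider the event that some estimate of iteration $k$, at radius $\delta$, uses more than $C\lambda_k\delta^{-4}$ calls. By Lemma 5(iii), its conditional probability is at most $C\Delta_k^4/\lambda_k\le C\theta_k\Delta_k^2$. These bounds have summable expectations, so the event occurs finitely often.

Summing over the passes and using (12), a late iteration $k<T_\epsilon$ costs at most $C\lambda_k\delta_J^{-4}\le C\lambda_k\epsilon^{-4}$. The finitely many early iterations have a finite total cost, which is absorbed as $\epsilon\to0$. ∎

### 3.3 Lower Bounds

We cannot predict where a noisy run will leave a trap. We therefore place the traps at random and fix their positions afterwards by Fubini's theorem. Let $d\ge2$, translate so that $\boldsymbol X_0=\boldsymbol0$, and let $D\ge\Delta_{\max}$ be a large constant.

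Cut the half-space $\{\boldsymbol n^\intercal\boldsymbol x\ge0\}$ into consecutive parallel *slabs* $i=1,2,\dots$, grouped into consecutive *levels* $m=1,2,\dots$. Level $m$ consists of $I_m\ge2^m$ slabs, each of thickness $2D\,2^{-m}$. Let $m(\boldsymbol x)$ be the level of $\boldsymbol x$, with $m(\boldsymbol x)=1$ when $\boldsymbol n^\intercal\boldsymbol x<0$.

Start with the function of $\boldsymbol n^\intercal\boldsymbol x$ whose gradient is $-2^{-m(\boldsymbol x)}\boldsymbol n$. In the last layer of thickness $2^{-m}$ of level $m$, use a rescaled copy of $\chi$ to halve the slope smoothly.

The *local coordinates* of a slab in level $m$ have their origin on its midplane, length unit $2^{-m}$, and function unit $4^{-m}$. In these coordinates, the function is $\ell$ plus a constant on $-D\le\boldsymbol n^\intercal\boldsymbol x\le D-1$.

Let $\Gamma$ be a cubic lattice of spacing $3D_0$ in $\boldsymbol n^\perp$. Independently for each slab, draw $r$ uniformly from $\mathcal R$, and draw $\boldsymbol o$ uniformly from the product of a cell of $\Gamma$ with the segment $[-D_0,D_0]\boldsymbol n$. To *equip* the slab with profiles $\{h_r\}$, add

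$$\sum_{\boldsymbol l\in\Gamma}(\varphi_{r,h_r}-\ell)(\boldsymbol x-\boldsymbol o-\boldsymbol l)$$

in local coordinates. The terms have disjoint supports inside $\{|\boldsymbol n^\intercal\boldsymbol x|\le2D_0\}$.

Whichever slabs are equipped, the resulting $f$ is $C^\infty$, has a bounded Hessian, and satisfies

$$c_42^{-m(\boldsymbol x)}\le\|\nabla f(\boldsymbol x)\|\le C_42^{-m(\boldsymbol x)}.\tag{13}$$

It is bounded below if $\sum_m4^{-m}I_m<\infty$.

Let $K_i$ be the first $k$ with $\boldsymbol X_k$ on or beyond the midplane of slab $i$. The run *stalls* if some $K_i$ is infinite. By (13), a run that stalls has $\inf_k\|\nabla f(\boldsymbol X_k)\|>0$.

**Lemma 8.** There are constants $D,\bar C,\pi_0>0$, independent of $\{I_m\}$ and of the profiles, with the following property. There are a filtration $\{\mathcal G_i\}$ and events $\mathcal E_i\in\mathcal G_i$ with $\Pr\{\mathcal E_i\mid\mathcal G_{i-1}\}\ge\pi_0$ such that, almost surely, either the run stalls or both of the following hold.

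(i) $\Delta_k\le\bar C\,2^{-m(\boldsymbol X_k)}$ for large $k$, and $\boldsymbol X_{K_i}$ lies in slab $i$ for large $i$.

(ii) For every large $i$ such that slab $i$ is equipped and $\mathcal E_i$ occurs, the run enters a trap of that slab at iteration $K_i$.

*Proof.* Generate the errors by quantile transforms from one array of independent uniform variables. The array is indexed by iteration, estimate, and replication, with a separate index for the candidate. Let *run $i$* use this array on the function obtained by removing the traps from slabs $i,i+1,\dots$. It agrees with the true run until one of them samples a point where the two functions differ.

*The events.* Let $\mathcal G_i$ be generated by the array and the draws of slabs $1,\dots,i$. Then run $i$ is $\mathcal G_{i-1}$-measurable. Let $(\boldsymbol x,\Delta)$ be its state, in local coordinates, when it first reaches or passes the midplane of slab $i$. We need $0\le\boldsymbol n^\intercal\boldsymbol x\le r_+$ and $\Delta\in[r_-,r_+]$. If this fails, or if the midplane is never reached, use the state $(\boldsymbol0,r_-)$ instead. Put

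$$\mathcal E_i=\{|\Delta-r|\le\omega_r\text{ and }\|\boldsymbol x-\boldsymbol o-\boldsymbol l-\zeta\boldsymbol v\|\le\omega_r\text{ for some }\boldsymbol l\in\Gamma\}.$$

By the covering property in Lemma 4, its conditional probability is at least a constant $\pi_0>0$.

*The radii.* Let $z>0$ be a small constant, fixed below. By (8) and the Borel–Cantelli lemma, for all large $k$, iteration $k$ is $z$-accurate in the true run and in every run $i\le2k$.

Each level has thickness at least $2\Delta_{\max}$, so a trust region reaches only adjacent levels. In an accurate iteration, (13) therefore gives

$$\|\boldsymbol G\|\le\sqrt d\,\big(2C_42^{-m(\boldsymbol X_k)}+zJw^{J-1}\Delta_k\big).$$

For small $z$, (4) yields $\Delta_{k+1}\le C2^{-m(\boldsymbol X_k)}+\Delta_k/4$. Hence

$$2^{m(\boldsymbol X_{k+1})}\Delta_{k+1}\le2C+\tfrac12\,2^{m(\boldsymbol X_k)}\Delta_k.$$

This proves the bound on the radii with $\bar C=\max\{5C,r_+\}$, which depends on neither $z$ nor $D$. Now fix $D\ge\Delta_{\max}$ with

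$$D/2>2D_0+4\bar C+r_-\gamma_2/(\gamma_2-1)+1.\tag{14}$$

Then decrease $z$ so that Lemma 3 applies with $\iota=\min\{1/2,\zeta/(4D)\}$.

A late iteration samples within $\bar C$ local units of its incumbent, which is at most $2\bar C$ units of the next slab. Thus $\boldsymbol X_{K_i}$ lies in slab $i$ for large $i$, proving (i).

*The approach.* Fix a large $i$ and use the local coordinates of slab $i$. Let $k'$ be the first iteration of the true run with $\boldsymbol n^\intercal\boldsymbol X_{k'}\ge-D/2$. Late iterations advance by at most one slab, so $k'\ge i/2$. All earlier samples have $\boldsymbol n^\intercal\boldsymbol x\le-D/2+\bar C$, so run $i$ has the same state at $k'$. From then until it reaches the midplane, run $i$ obeys Lemma 3, and the cap $\Delta_{\max}$ is inactive.

After one iteration, its radius is at most $r_+$. While the radius is below $r_-$, it grows by the factor $\gamma_2$, so those steps have total length at most $r_-\gamma_2/(\gamma_2-1)$. By (14), all samples in this initial phase have $\boldsymbol n^\intercal\boldsymbol x<-2D_0$.

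Afterwards, $\Delta_k$, $\check\Delta_k$, and the radii of all executed passes lie in $[r_-,r_+]$. These $\check\Delta_k$ sum to at most $2D$, so the steps deviate from $\check\Delta_k\boldsymbol n$ by at most $\zeta/2$ in total. The state $(\boldsymbol x,\Delta)$ at the midplane is therefore in the required range. Moreover, every sample in this phase, except the last candidate $\boldsymbol x$, lies within $\zeta/2$ of $\boldsymbol x+\mathcal K$.

On $\mathcal E_i$, Lemma 4(a) shows that the trap at $\boldsymbol o+\boldsymbol l$ does not affect these samples. The lattice spacing ensures that the other traps do not either. So the true run also proposes $\boldsymbol x$, with the same model.

The estimation error at $\boldsymbol x$ is the same in both runs, because (2) depends only on the errors. By Lemma 4(b), the objective value there is no larger than in run $i$. The iteration is thus again very successful, and the true run reaches $(\boldsymbol x,\Delta)$ at iteration $K_i$. By the definition of $\mathcal E_i$, it enters the trap. ∎

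We can now show that the divergence condition in Theorem 7 is necessary.

**Theorem 9.** Let Assumptions 2 and 3 hold, $\eta_1=0$, and $\sum_k\vartheta_k<\infty$.

(i) If $d\ge2$, there is a $C^\infty$ function $f$ satisfying Assumption 1 for which $\inf_k\|\nabla f(\boldsymbol X_k)\|>0$ almost surely.

(ii) If $d\ge3$ and $p<1$, there is a strongly convex $C^\infty$ function with condition number at most 5 for which $\inf_k\|\nabla f(\boldsymbol X_k)\|>0$ with probability at least $p$.

*Proof.* (i) Take $I_m=2^m$, and equip every slab with the profiles of Lemma 2(ii) for $z_k=A\vartheta_k$. Since $\lambda_k^{-4}\le\vartheta_k$, (9) implies that $Y_k\le z_k\le z_*$ for all large $k$, almost surely.

By the conditional Borel–Cantelli lemma, infinitely many $\mathcal E_i$ occur. If the run did not stall, Lemma 8 would make it enter traps at arbitrarily late iterations. Lemma 2(ii) would then hold it in one of them forever, a contradiction. So the run stalls almost surely. By Fubini's theorem, this remains true for some fixed value of the draws.

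(ii) Use Section 2.1 with $r=\Delta_0$ and $h_0\le a/2$, translated so that $\boldsymbol X_0=\zeta\boldsymbol v$. Take the profile of Lemma 2(ii) for $z_k=\vartheta_k$. Since $\alpha\ge1/2$, the eigenvalues of $\nabla^2q_h$ lie in $[a/2,5a/2]$. Its minimizer is $\boldsymbol0$.

By Lemma 5(i), (9), and dominated convergence, there is $A'$, independent of the objective, such that $\Pr\{Y_k\le A'\vartheta_k\text{ for all }k\}\ge p$. Let $f=Mq_h$ with $M\ge\max\{1,A',A'\vartheta_0/z_*\}$.

The models for $f$ are $M$ times those for $q_h$ with the errors divided by $M$. This factor changes neither the steps nor the ratios $\hat R_k/R_k$, and a first pass that satisfies the stopping test still does so. By Lemma 2(ii), the run is held forever with probability at least $p$. Its iterates then stay at distance at least $\zeta/2$ from the minimizer. ∎

The integral in Theorem 7 is also sharp.

**Theorem 10.** Let Assumptions 2 and 3 hold and $d\ge2$. Let $\psi:(0,1]\to\{1,2,\dots\}$ be nonincreasing with $\log\psi(\epsilon)=\mathcal O(\epsilon^{-1/2})$. The following are equivalent.

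(a) $\int_0^1\epsilon\,\Theta(\psi(\epsilon))\,d\epsilon<\infty$.

(b) There is $f$ satisfying Assumption 1 such that, almost surely, $T_\epsilon\ge\psi(\epsilon)$ for all sufficiently small $\epsilon$.

When they hold, $f$ can be chosen to be $C^\infty$ and to satisfy also $W_\epsilon\ge c\,\epsilon^{-4}\Lambda(\psi(\epsilon))$ for all sufficiently small $\epsilon$, almost surely.

*Proof.* If $\Theta$ is bounded, (a) always holds. Otherwise (b) implies (a) by Theorem 7(ii).

Assume (a), and put $\psi_m=\psi(c_42^{-m-1})$. By monotonicity, $\sum_m4^{-m}\Theta(\psi_m)<\infty$. With a large constant $C_5$, build level $m$ from the following parts, in order:

- $2^m$ slabs without traps;
- for each integer $s\ge m$ with $2^s<\psi_m$, in increasing order, a *block* of $L_s=\lceil C_5(2^s\theta_{2^s}+s)\rceil$ slabs;
- one final slab without traps.

If $\eta_1=0$, equip block $s$ with the profiles of Lemma 2(i) for $z=A\vartheta_{2^s}$. Use no traps for the finitely many $s$ where this $z$ is too large. If $\eta_1>0$, use no traps at all.

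The sequence $\theta_k$ is nonincreasing, so $\sum_{s\ge1:\,2^s<\psi_m}2^s\theta_{2^s}\le2\Theta(\psi_m)$. Also $(\log\psi_m)^2\le C2^m$. Therefore $I_m\le C(\Theta(\psi_m)+2^m)$, and $f$ is bounded below.

A run that stalls has $T_\epsilon=W_\epsilon=\infty$ for small $\epsilon$, so suppose the run does not stall. Credit slab $i$ with the iterations $k\in[K_i,K_{i+1})$ whose incumbent lies in slab $i$. By Lemma 8(i), every late slab receives at least one.

We claim that, for all large $m$, each block $s$ of level $m$ receives at least $2^s$ iterations. If $\eta_1>0$, it suffices to take $C_5\ge1/\eta_1$.

Let $\eta_1=0$. By the Azuma–Hoeffding inequality, at least $\pi_0L_s/2$ of the events $\mathcal E_i$ in the block occur, except with probability $e^{-\pi_0^2L_s/8}\le e^{-s}$.

Put $Q_s=\lfloor c_3/(A\vartheta_{2^s})\rfloor$. Call slab $i$ *spoiled* if $2^s\le K_i<\infty$ and $Y_k>A\vartheta_k$ for some $k\in[K_i,K_i+Q_s)$. Given the draws, $K_i$ is a stopping time. By (9) and Assumption 3, a slab is spoiled with probability at most $CQ_s\lambda_{2^s}^{-4}\le Cs^{-3}$. By Markov's inequality, at most $\pi_0L_s/4$ slabs of the block are spoiled, except with probability $Cs^{-3}$.

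Since $\sum_m\sum_{s\ge m}(e^{-s}+s^{-3})<\infty$, both counts hold almost surely in every block of every late level.

Now argue by induction on $s$ within such a level. The first $2^m$ slabs and the earlier blocks receive at least $2^s$ iterations in total, so $K_i\ge2^s$ throughout block $s$. At least $\pi_0L_s/4$ of its slabs are unspoiled and satisfy $\mathcal E_i$. By Lemmas 8(ii) and 2(i), each of these receives at least $Q_s$ iterations. For large $C_5$, the total is at least

$$\frac{\pi_0}4\,C_52^s\vartheta_{2^s}\cdot\frac{c_3}{2A\vartheta_{2^s}}\ge2^s.$$

This proves the claim.

Thus at least $\psi_m$ iterations have their incumbent in level $m$ before the run reaches the midplane of its final slab. Let $c_42^{-m-1}\le\epsilon<c_42^{-m}$. By (13), all these iterations precede $T_\epsilon$. Hence $T_\epsilon\ge\psi_m\ge\psi(\epsilon)$.

By Lemma 5(iii) and the Borel–Cantelli lemma, every late iteration costs at least $c\lambda_k\Delta_k^{-4}$. By Lemma 8(i), each of the iterations above therefore costs at least $c\lambda_k\epsilon^{-4}$. Since $\lambda_k$ is nondecreasing, $W_\epsilon\ge c\,\epsilon^{-4}\Lambda(\psi(\epsilon))$. Fubini's theorem again fixes the draws. ∎

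## 4 RATES FOR COMMON SAMPLE SIZE SEQUENCES

We first show that the little-o bound in Theorem 7 cannot be improved.

**Corollary 11.** Let Assumptions 2 and 3 hold and $d\ge2$.

(i) Let $b(\epsilon)$ be positive integers, polynomially bounded in $1/\epsilon$, with $\epsilon^2\Theta(b(\epsilon))\to0$. There are $f$ satisfying Assumption 1 and a deterministic sequence $\epsilon_i\downarrow0$ such that, almost surely for all large $i$,
$$T_{\epsilon_i}\ge b(\epsilon_i),\qquad W_{\epsilon_i}\ge c\,\epsilon_i^{-4}\Lambda(b(\epsilon_i)).$$

(ii) If $\eta_1=0$, there is $f$ satisfying Assumption 1 for which $\limsup_{\epsilon\to0}\epsilon^2T_\epsilon=\infty$ almost surely and $\limsup_{\epsilon\to0}\epsilon^2\mathbb E[T_\epsilon]=\infty$.

*Proof.* (i) Choose $\epsilon_i\downarrow0$ with $\epsilon_i^2\Theta(b(\epsilon_i))\le2^{-i}$. Let $\psi(\epsilon)=\max(\{1\}\cup\{b(\epsilon_i):\epsilon_i\ge\epsilon\})$. The integral in Theorem 10(a) is at most $\Theta(1)+\sum_i2^{-i}$, so that theorem applies.

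(ii) Here $\Theta(n)=o(n)$. Part (i) therefore applies to a function $b$ for which $\epsilon^2b(\epsilon)\to\infty$ sufficiently slowly. Fatou's lemma gives the statement about expectations. ∎

Table 1 lists the resulting orders, with $L=\log(1/\epsilon)$. The iteration entry is the order of the solution $n$ of $\Theta(n)=\epsilon^{-2}$, and the oracle entry is the order of $\epsilon^{-4}\Lambda(n)$.

In the first four rows, $\Theta$ and $\Lambda$ are regularly varying with positive index. By Theorem 7, $T_\epsilon$ and $W_\epsilon$ are almost surely little-o of the entries for every $f$. By Corollary 11, no function of smaller order is a valid big-O bound for every $f$.

| $\eta_1$ | Order of $\lambda_k$ | Iterations | Oracle calls |
|---|---|---|---|
| positive | $(\log k)^p$, $p>1$ | $\epsilon^{-2}$ | $\epsilon^{-6}L^p$ |
| positive | $k^p$, $p>0$ | $\epsilon^{-2}$ | $\epsilon^{-6-2p}$ |
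| zero | $(\log k)^p$, $p>1$ | $\epsilon^{-2}L^{p/2}/\sqrt{\log L}$ | $\epsilon^{-6}L^{3p/2}/\sqrt{\log L}$ |
| zero | $k^p$, $0<p<2$ | $(\epsilon^4L)^{-1/(2-p)}$ | $\epsilon^{-4}(\epsilon^4L)^{-(1+p)/(2-p)}$ |
| zero | $k^p$, $p>2$ | can be infinite | can be infinite |

Table 1: Sharp almost sure orders for Algorithm 1 in fixed dimension $d\ge2$.

At the boundary, with $\eta_1=0$ and $\lambda_k\sim k^2(\log k)^p$, consistency holds for every objective exactly when $p\le3$. The settings $\eta_1=0.1$ and $\lambda_k\asymp(\log k)^{1.5}$ used in the experiments of Ha, Shashaani, and Tran-Dinh (2021) belong to the first row.

## 5 CONCLUSION

For ASTRO-DF with diagonal models and independent replications, $\eta_1+\sqrt{(\log\lambda_k)/\lambda_k}$ acts as the effective acceptance threshold. Its partial sums determine consistency and the attainable almost sure rates. With simple decrease, slow growth of the sample size is needed to guarantee convergence, and any admissible growth loses the $\mathcal O(\epsilon^{-2})$ bound. Any positive threshold gives $o(\epsilon^{-2})$ iterations, which is the best possible order for this algorithm.

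Our lower bounds concern Algorithm 1 rather than all solvers, and the objectives in Theorem 10 do not attain their infimum. We leave open the sharp rates on objectives with bounded level sets, and the corresponding thresholds when replications are reused or share common random numbers.
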